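# An Elementary Complexity Proof for Logarithmic-Barrier Decomposition Methods for Stochastic Linear Optimization in a Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract** Logarithmic-barrier decomposition methods for two-stage stochastic optimization are usually analyzed by showing that the recourse functions form a self-concordant family. We give a self-contained proof of Alzalg's complexity theorems for linear problems in a Hilbert space that needs no self-concordance, no third-derivative estimates and no derivatives in the barrier parameter. The problem has finitely many scenarios and $n$ inequality constraints in total, the second-stage barrier problems are solved exactly, and the starting point is near the central path. Reducing the barrier parameter from $\mu^0$ below $\epsilon$ then takes $O(\sqrt n\ln(\mu^0/\epsilon))$ full Newton steps in the short-step algorithm, and $O(n\ln(\mu^0/\epsilon))$ damped Newton steps in the long-step algorithm with a fixed reduction factor. The constants are explicit and do not depend on the Hilbert space. The key step is an algebraic inequality that limits the loss of centrality caused by re-solving the second stage.

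**Keywords** Linear programming · Stochastic programming · Hilbert space · Interior-point methods · Decomposition

**Mathematics Subject Classification** 90C05 · 90C15 · 90C48 · 90C51

## 1 Introduction

A decomposition interior-point method applies Newton's method to the first-stage variable only, and it solves the scenario problems afresh after each step. The function being minimized is therefore defined implicitly. Controlling this function is the main difficulty in the complexity analysis.

Zhao [1] did so for stochastic linear programs by proving that the barrier recourse functions form a self-concordant family in the sense of Nesterov and Nemirovskii [2]. Mehrotra and Özevin [3] extended this approach to quadratic programs, and Chen and Mehrotra [4] extended it to convex programs. Alzalg [5] treated linear problems in a Hilbert space. His main results, [5, Theorems 6.1 and 6.2], rest on estimates for the third derivative of the recourse function and for the variation of its gradient and Hessian with the barrier parameter. They are then completed by reference to [1] and to the Newton theory of Faybusovich and Moore [6].

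The shortest earlier route known to us uses the general theorem that partial minimization preserves self-concordance (see Nesterov [7, Section 5.1] and Chares [8]). That route still needs a third-derivative estimate, inside the general theorem, and the Newton theory of self-concordant functions. It also needs an estimate for changes of the barrier parameter, because the implicit barrier itself depends on that parameter.

In this paper, we prove both theorems of [5] without any of these tools. The first-stage Newton equation says exactly that a certain vector is dual feasible. As a result, the proximity measure is the residual of a least-squares problem in $\mathbb R^n$. It then remains to bound the effect of re-solving the second stage, and Lemma 5.2 shows that a residual $r<1$ grows to at most $r/\sqrt{1-r^2}$.

Several ingredients are classical for linear programs without decomposition. The least-squares form of the proximity measure and the squaring of the residual by a full Newton step come from Roos and Vial [9]. Counting damped steps against a duality bound is the standard long-step argument; see Gonzaga [10] and Roos, Terlaky and Vial [11]. Our contribution is Lemma 5.2, which we have not seen elsewhere, together with the short derivation that makes those arguments apply to the decomposition algorithm.

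Section 2 fixes notation, and Section 3 states the problem and our assumption. Section 4 computes two derivatives of the recourse function, and Section 5 derives three properties from them. Section 6 states the algorithms and proves the complexity theorems. Section 7 concludes.

## 2 Preliminaries

Let $(\mathcal H,\langle\cdot,\cdot\rangle)$ be a real Hilbert space. We write $\mathcal D$ and $\mathcal D^2$ for the first two Fréchet derivatives with respect to the first-stage variable. On $\mathbb R^n$, $\|\cdot\|$ is the Euclidean norm and $e$ is the all-ones vector. For a vector $s>0$, we take $s^{-1}$ and $\ln s$ componentwise and put $S:=\operatorname{diag}(s)$.

The function $\varphi(t):=t-1-\ln t$ is nonnegative and strictly convex for $t>0$, and it tends to infinity as $t\to0$ and as $t\to\infty$. Moreover,

$$\varphi(t)\le t\quad(t\ge\tfrac12),\qquad\qquad \varphi(1+t)\le\sum_{j\ge2}\frac{|t|^j}{2}=\frac{t^2}{2(1-|t|)}\quad(|t|<1).\tag{1}$$

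The only result we quote is the implicit function theorem [12, Section X.2]. Let $E$ be a Banach space, and let $g$ be a $C^\infty$ map from an open subset of $E\times\mathbb R^p$ to $\mathbb R^p$. If $g$ vanishes at a point where its derivative in the second variable is invertible, then near that point its zero set is the graph of a $C^\infty$ map of the first variable.

## 3 Problem Formulation and Assumptions

### 3.1 Problem Formulation

Let $\mathcal G,\mathcal G^{(1)},\dots,\mathcal G^{(K)}$ be closed subspaces of $\mathcal H$. Let $\mathcal A:\mathcal H\to\mathbb R^{m_1}$ and $\mathcal T^{(k)},\mathcal W^{(k)}:\mathcal H\to\mathbb R^{m_2}$ be bounded linear maps. With the scenario probabilities absorbed into the costs $d^{(k)}$, the problem of [5] is

$$\begin{aligned}\min\ \ &\langle c,x\rangle+\sum_{k=1}^K\langle d^{(k)},y^{(k)}\rangle\\ \text{s.t.}\ \ &\mathcal Ax\le b,\quad x\in\mathcal G,\\ &\mathcal T^{(k)}x+\mathcal W^{(k)}y^{(k)}\le h^{(k)},\quad y^{(k)}\in\mathcal G^{(k)},\quad k=1,\dots,K.\end{aligned}\tag{2}$$

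Put $n:=m_1+Km_2$ and $\mathcal Y:=\mathcal G^{(1)}\times\dots\times\mathcal G^{(K)}$. For $(x,y)\in\mathcal G\times\mathcal Y$, denote the objective by $\ell(x,y)$. Stack the inequalities as $\mathcal B(x,y)\le h$, where $h\in\mathbb R^n$. The maps $\ell$ and $\mathcal B$ are bounded and linear, and the *slack* is

$$s(x,y):=h-\mathcal B(x,y).$$

The equality constraints of the dual problem define the set

$$\mathcal Z:=\{z\in\mathbb R^n:\ \ell(\xi,\zeta)+z^{\mathsf T}\mathcal B(\xi,\zeta)=0\ \text{ for all }(\xi,\zeta)\in\mathcal G\times\mathcal Y\}.$$

Thus

$$\ell(x,y)=z^{\mathsf T}s(x,y)-z^{\mathsf T}h\qquad\text{for every }z\in\mathcal Z.\tag{3}$$

### 3.2 The Logarithmic-Barrier Problem

The set $\mathcal F_0:=\{x\in\mathcal G: s(x,y)>0\text{ for some }y\in\mathcal Y\}$ is open in $\mathcal G$. For $\mu>0$ and $x\in\mathcal F_0$, define

$$f(\mu,x,y):=\ell(x,y)-\mu\,e^{\mathsf T}\ln s(x,y),\qquad \eta(\mu,x):=\inf_{y:\ s(x,y)>0}f(\mu,x,y).\tag{4}$$

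The infimum splits into the $K$ second-stage barrier problems, so $\eta$ is the recourse function of [5, (12)]. By convexity, a point $y$ with slack $s>0$ attains the infimum if and only if

$$\ell(0,\zeta)+\mu\,(s^{-1})^{\mathsf T}\mathcal B(0,\zeta)=0\qquad\text{for all }\zeta\in\mathcal Y.\tag{5}$$

A *Newton direction* at $(\mu,x)$ is any $\Delta x\in\mathcal G$ such that

$$\mathcal D^2\eta(\mu,x)(\Delta x,\xi)+\mathcal D\eta(\mu,x)(\xi)=0\qquad\text{for all }\xi\in\mathcal G.\tag{6}$$

The *proximity measure* is

$$\delta(\mu,x):=\sqrt{\mu^{-1}\,\mathcal D^2\eta(\mu,x)(\Delta x,\Delta x)}.$$

**Remark 3.1** These are definitions (32) and (33) of [5], with two corrections of form. First, we write the Newton equation without an inverse. By (8) below, the Hessian has rank at most $n$, so it is singular when $\dim\mathcal G>n$. Our results hold for every solution of (6). Second, we use the signs appropriate to the convex function $\eta$; formulas (21), (22) and (33) of [5] contain reversed signs.

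We assume only that the algorithm can perform its first computation at the starting pair $(\mu^0,x^0)$, where $\mu^0>0$ and $x^0\in\mathcal F_0$.

**Assumption 3.1** *At $(\mu^0,x^0)$, the infimum in (4) is attained and equation (6) has a solution.*

The hypothesis $\delta(\mu^0,x^0)\le\beta$ in the theorems of [5] already presupposes this. The assumption also follows from the strict dual feasibility required there: a positive vector in $\mathcal Z$ can serve as $\bar z$ in the proof of Lemma 4.1 and as $z'$ in the proof of Lemma 5.1. We do not need the linear independence assumption of [5].

## 4 Computation of the Fréchet Derivatives of the Recourse Function

We first check that the derivatives exist. Only the first half of Assumption 3.1 is used in this section.

**Lemma 4.1** *Fix $\mu>0$. For each $x\in\mathcal F_0$, the infimum in (4) is attained, and all minimizers have the same slack. A minimizer $y(x)$ can be chosen as a $C^\infty$ function of $x$.*

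*Proof* Let $s^0$ be the slack of a minimizer at $(\mu^0,x^0)$, and put $\bar z:=\mu^0(s^0)^{-1}>0$. By (5), $\ell(0,y)=-\bar z^{\mathsf T}\mathcal B(0,y)$ for all $y$. Hence, up to terms independent of $y$,

$$f(\mu,x,y)=\mu\sum_{i=1}^n\varphi(\bar z_is_i/\mu),\qquad s=s(x,y).$$

As a function of $s>0$, this sum is strictly convex and has compact sublevel sets. It therefore has a unique minimizer on the positive part of the affine subspace $s(x,\mathcal Y)\subseteq\mathbb R^n$.

Choose a finite-dimensional subspace $\mathcal Y_0\subseteq\mathcal Y$ that $\mathcal B(0,\cdot)$ maps bijectively onto $\mathcal B(0,\mathcal Y)$. Let $y(x)$ be the element of $\mathcal Y_0$ with the optimal slack. It is the only critical point of $f(\mu,x,\cdot)$ on $\mathcal Y_0$, and the Hessian $\zeta\mapsto\mu\|S^{-1}\mathcal B(0,\zeta)\|^2$ is positive definite on $\mathcal Y_0$. The implicit function theorem gives smoothness. □

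Now fix $\mu>0$ and $x\in\mathcal F_0$. Let $s:=s(x,y(x))$, and define the linear map

$$V:\mathcal G\to\mathbb R^n,\qquad V\xi:=-S^{-1}\mathcal B(\xi,\mathcal Dy(x)\xi).$$

The derivative of the optimal slack in the direction $\xi$ is then $SV\xi$. Applying the chain rule to $\eta(\mu,x)=f(\mu,x,y(x))$ gives

$$\mathcal D\eta(\mu,x)(\xi)=\ell(\xi,\zeta)+\mu\,(s^{-1})^{\mathsf T}\mathcal B(\xi,\zeta)\tag{7}$$

with $\zeta=\mathcal Dy(x)\xi$. By (5), the right-hand side does not depend on $\zeta$. So (7) holds for *every* $\zeta\in\mathcal Y$.

Keep $\xi$ and $\zeta$ fixed, and differentiate (7) in a direction $\xi'\in\mathcal G$. The derivative of $s^{-1}$ is $-S^{-1}V\xi'$, so

$$\mathcal D^2\eta(\mu,x)(\xi',\xi)=-\mu\,(S^{-1}V\xi')^{\mathsf T}\mathcal B(\xi,\zeta)=\mu\,(V\xi')^{\mathsf T}V\xi.\tag{8}$$

The first equality holds for every $\zeta\in\mathcal Y$. The second follows by choosing $\zeta=\mathcal Dy(x)\xi$.

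## 5 Fundamental Properties of the Recourse Function

The first property identifies the Newton step with an orthogonal projection in $\mathbb R^n$.

**Lemma 5.1** *Let $\mu>0$ and $x\in\mathcal F_0$, and let $y=y(x)$ have slack $s$. A Newton direction exists. For any Newton direction $\Delta x$, put*

$$\Delta y:=\mathcal Dy(x)\Delta x,\qquad v:=V\Delta x,\qquad z:=\mu S^{-1}(e-v).$$

*Then:*

(a) $z\in\mathcal Z$;

(b) $\delta(\mu,x)=\|v\|=\min_{z'\in\mathcal Z}\|e-Sz'/\mu\|$;

(c) $s(x+\theta\Delta x,\,y+\theta\Delta y)=S(e+\theta v)$ *for all real $\theta$.*

*Proof* By (7) and (8), for any $\Delta x\in\mathcal G$ the left-hand side of (6) equals

$$\ell(\xi,\zeta)+\big(\mu S^{-1}(e-V\Delta x)\big)^{\mathsf T}\mathcal B(\xi,\zeta)\qquad\text{for every }\zeta\in\mathcal Y.$$

So $\Delta x$ is a Newton direction exactly when $\mu S^{-1}(e-V\Delta x)\in\mathcal Z$. This proves (a). Applied at $(\mu^0,x^0)$, it also shows that $\mathcal Z\neq\emptyset$.

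Take any $z'\in\mathcal Z$, and choose $\zeta=\mathcal Dy(x)\xi$. Then $\mathcal B(\xi,\zeta)=-SV\xi$ and $\ell(\xi,\zeta)=z'^{\mathsf T}SV\xi$. Equation (6) becomes

$$(e-Sz'/\mu-V\Delta x)^{\mathsf T}V\xi=0\qquad\text{for all }\xi\in\mathcal G.$$

This says that $V\Delta x$ is the orthogonal projection of $e-Sz'/\mu$ onto the subspace $V\mathcal G\subseteq\mathbb R^n$. Hence a Newton direction exists, and $\|v\|\le\|e-Sz'/\mu\|$, with equality for $z'=z$. By (8), $\delta(\mu,x)=\|v\|$, which proves (b). Part (c) is the definition of $V$. □

The minimum in (b) involves the *optimal* second-stage slack. After a change in $x$ or $\mu$, we know only a feasible slack. The second property passes from one to the other.

**Lemma 5.2** *Let $\mu>0$, let $s=s(x,y)>0$ for some $(x,y)\in\mathcal G\times\mathcal Y$, and let $z\in\mathcal Z$. If $r:=\|Sz/\mu-e\|<1$, then*

$$\delta(\mu,x)\le\frac{r}{\sqrt{1-r^2}}.$$

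*Proof* Since $r<1$, we have $z>0$. Let $\hat y$ be a minimizer in (4) at $(\mu,x)$, with slack $\hat s$. Apply both (5) and the definition of $\mathcal Z$ to the direction $(0,y-\hat y)$, and subtract. Since $\mathcal B(0,y-\hat y)=\hat s-s$, we obtain

$$(z-\mu\hat s^{-1})^{\mathsf T}(\hat s-s)=0.\tag{9}$$

Define

$$p_i:=\frac{s_iz_i}{\mu}-1,\qquad q_i:=\frac{\hat s_iz_i}{\mu}-1,\qquad w_i:=1-\frac{\mu}{\hat s_iz_i}=\frac{q_i}{1+q_i}.$$

Equation (9) reads $w^{\mathsf T}(q-p)=0$. Therefore $w^{\mathsf T}q=w^{\mathsf T}p\le r\|w\|$.

Next, $q_i-w_i=q_iw_i=q_i^2/(1+q_i)\ge0$. The Euclidean norm of a nonnegative vector is at most the sum of its entries, so $\|q-w\|\le w^{\mathsf T}q\le r\|w\|$. Consequently,

$$\|q\|^2=\|q-w\|^2+2w^{\mathsf T}q-\|w\|^2\le2r\|w\|-(1-r^2)\|w\|^2\le\frac{r^2}{1-r^2},$$

where the last step maximizes a quadratic in $\|w\|$. Finally, $\delta(\mu,x)\le\|q\|$ by Lemma 5.1(b). □

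**Remark 5.1** The conclusion cannot be strengthened to $\delta\le r$. Take $x,y\in\mathbb R$, $\ell=x+4y$ and $s=(x+3y,\,y)$, so that $\mathcal Z=\{e\}$. At $\mu=1$ and $x=0$, the point $y=2/5$ has $r^2=2/5$. The minimizer is $y=1/2$, and it gives $\delta^2=1/2$.

The third property concerns damped steps. Here re-solving the second stage can only help, since it does not increase $f$.

**Lemma 5.3** *Let $\mu>0$ and $x\in\mathcal F_0$, and let $\Delta x$ be a Newton direction. Put $\delta:=\delta(\mu,x)$ and $\theta:=1/(1+\delta)$. Then $x+\theta\Delta x\in\mathcal F_0$ and*

$$\eta(\mu,x+\theta\Delta x)\le\eta(\mu,x)-\frac{\mu\,\delta^2}{2(1+\delta)}.$$

*Proof* We use the notation of Lemma 5.1. Since $|\theta v_i|\le\theta\delta<1$, the slack $S(e+\theta v)$ is positive, which gives feasibility. By (3), the step $\theta(\Delta x,\Delta y)$ changes $\ell$ by $\theta z^{\mathsf T}Sv=\mu\theta(e^{\mathsf T}v-\delta^2)$. Using (1) and $1-\theta\delta=\theta$, we get

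$$\begin{aligned}\eta(\mu,x+\theta\Delta x)-\eta(\mu,x)&\le f(\mu,x+\theta\Delta x,y+\theta\Delta y)-f(\mu,x,y)\\&=\mu\Big(-\theta\delta^2+\sum_{i=1}^n\varphi(1+\theta v_i)\Big)\\&\le\mu\Big(-\theta\delta^2+\frac{\theta^2\delta^2}{2(1-\theta\delta)}\Big)=-\frac{\mu\theta\delta^2}{2}.\qquad\square\end{aligned}$$

## 6 Logarithmic-Barrier Decomposition Algorithms and Complexity

We now restate [5, Algorithm 6.1].

> **Algorithm 6.1**
>
> **Input:** $0<\epsilon\le\mu^0$, $\gamma\in(0,1)$, $\beta>0$, $x^0\in\mathcal F_0$.
>
> Set $x:=x^0$ and $\mu:=\mu^0$. While $\mu\ge\epsilon$, perform the following *pass*:
>
> 1. Solve the $K$ second-stage barrier problems, and compute $\Delta x$ and $\delta(\mu,x)$.
> 2. If $\delta(\mu,x)>\beta$, set $x:=x+\theta\Delta x$ and return to Step 1.
> 3. Set $\mu:=\gamma\mu$.

The *short-step algorithm* uses $\theta=1$ and $\gamma=1-\sigma/\sqrt n$, where $0<\sigma\le0.1$.

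The *long-step algorithm* uses any fixed $\gamma\in(0,1)$ and damped Newton steps. No formula for the damping is given in [5], and we take the standard one, $\theta=1/(1+\delta(\mu,x))$. We also allow any line search that returns a point of $\mathcal F_0$ at which $\eta(\mu,\cdot)$ is no larger than for this choice.

If $\delta(\mu^0,x^0)\le\beta$, the first pass takes no Newton step. The later passes use the values $\mu=\gamma^j\mu^0\ge\epsilon$ with $j\ge1$, so their number is at most

$$\frac{\ln(\mu^0/\epsilon)}{\ln(1/\gamma)}\le\frac{\ln(\mu^0/\epsilon)}{1-\gamma}.\tag{10}$$

It remains to count the Newton steps in one pass.

**Theorem 6.1** *Suppose that Assumption 3.1 holds, $\beta=(2-\sqrt3)/2$ and $\delta(\mu^0,x^0)\le\beta$. Then the short-step algorithm stays in $\mathcal F_0$ and takes at most one Newton step per pass. It terminates after at most*

$$\sigma^{-1}\sqrt{m_1+Km_2}\,\ln(\mu^0/\epsilon)$$

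*Newton steps.*

*Proof* Suppose that $\delta(\mu,x)\le\beta<0.134$, and put $\mu^+:=\gamma\mu$. Take $s,v,z$ from Lemma 5.1 at $(\mu,x)$. Since $Sz=\mu(e-v)$ and $\gamma\ge0.9$,

$$\|Sz/\mu^+-e\|=\frac{\|(1-\gamma)e-v\|}{\gamma}\le\frac{\sigma+\beta}{\gamma}<0.26.$$

Lemma 5.2, applied with the parameter $\mu^+$, gives $\delta(\mu^+,x)<0.27$.

Now take $\tilde s,\tilde v,\tilde z$ and the direction $(\Delta x,\Delta y)$ from Lemma 5.1 at $(\mu^+,x)$, so that $\|\tilde v\|<0.27$. The full step has slack $s^+=\tilde S(e+\tilde v)>0$, and hence $x+\Delta x\in\mathcal F_0$. Moreover,

$$s_i^+\tilde z_i/\mu^+=(1+\tilde v_i)(1-\tilde v_i)=1-\tilde v_i^2.$$

It follows that $\|S^+\tilde z/\mu^+-e\|\le\|\tilde v\|^2<0.073$. A second application of Lemma 5.2 gives

$$\delta(\mu^+,x+\Delta x)<0.074<\beta.$$

By induction, each pass takes at most one step, and (10) gives the total. □

The same proof applies if a full step is taken after every reduction of $\mu$, whether or not $\delta>\beta$.

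**Theorem 6.2** *Suppose that Assumption 3.1 holds, $\beta=1/6$ and $\delta(\mu^0,x^0)\le\beta$. Then the long-step algorithm stays in $\mathcal F_0$ and takes at most $98n/\gamma$ Newton steps per pass. It terminates after at most*

$$\frac{98}{\gamma(1-\gamma)}\,(m_1+Km_2)\ln(\mu^0/\epsilon)$$

*Newton steps.*

*Proof* Suppose that $\delta(\mu,x)\le1/6$, and put $\mu^+:=\gamma\mu$. Take $y,s,v,z$ from Lemma 5.1 at $(\mu,x)$. Then $z>0$, because $\|v\|\le1/6$. By (3), there is a constant $C$ such that every $(x',y')$ with slack $s'>0$ satisfies

$$f(\mu^+,x',y')=C+\mu^+\sum_{i=1}^n\varphi(s_i'z_i/\mu^+).$$

In particular, $\eta(\mu^+,\cdot)\ge C$ on $\mathcal F_0$.

At $(x,y)$, the arguments of $\varphi$ are $(1-v_i)/\gamma$, and they lie in $[5/6,\,7/(6\gamma)]$. Hence (1) gives

$$\eta(\mu^+,x)\le f(\mu^+,x,y)\le C+\mu^+\frac{7n}{6\gamma}.$$

Every step in the pass with parameter $\mu^+$ starts from a point with $\delta>1/6$. The function $\delta^2/(2(1+\delta))$ is increasing and equals $1/84$ at $\delta=1/6$. By Lemma 5.3, each step therefore stays in $\mathcal F_0$ and lowers $\eta(\mu^+,\cdot)$ by at least $\mu^+/84$. So the pass ends, again with $\delta\le1/6$, after at most $84\cdot7n/(6\gamma)=98n/\gamma$ steps. Induction and (10) complete the proof. □

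**Remark 6.1** The vector $z$ also certifies the accuracy of the output. At the end of the last pass, whose parameter satisfies $\mu<\epsilon/\gamma$, we have $z\in\mathcal Z$ and $z>0$. By (3), $-z^{\mathsf T}h$ is a lower bound for Problem (2). The cost of $(x,y(x))$ exceeds this bound by $z^{\mathsf T}s=\mu(n-e^{\mathsf T}v)\le\mu(n+\beta\sqrt n)$.

For fixed $\sigma$ and $\gamma$, Theorems 6.1 and 6.2 are the theorems with the same numbers in [5], with the same thresholds $\beta$. Table 1 compares the two proofs.

**Table 1** Ingredients of the complexity analysis.

| Task | In [5] | In this paper |
|---|---|---|
| Newton direction | Explicit solution of the differentiated optimality system | Identities (7) and (8), and one projection |
| Full Newton step | Third-derivative bound and the Newton theory of [6] | $(1+v_i)(1-v_i)=1-v_i^2$ and Lemma 5.2 |
| Short reduction of $\mu$ | Bounds on the $\mu$-derivatives of the gradient and Hessian | Triangle inequality and Lemma 5.2 |
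| Long reduction of $\mu$ | Self-concordance and the argument of [1] | One dual vector and the inequalities (1) |

## 7 Concluding Remarks

We have proved the short- and long-step iteration bounds of [5] with explicit constants. The Hilbert space enters only through the linear maps $\ell$ and $\mathcal B$, and every estimate takes place in the slack space $\mathbb R^{m_1+Km_2}$. This explains why the bounds do not depend on $\mathcal H$.

The orders of the bounds are unchanged, and our argument is restricted to linear problems with exact second-stage solutions. It would be of interest to know whether a version of Lemma 5.2 gives equally short proofs for inexact second-stage solutions, or for the nonlinear problems of [3, 4].
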